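\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbf{P}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\begin{frontmatter}

\title{Comparison of adapted sums with i.i.d.\ sums on arbitrary sets, with applications to martingales and linear regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider $n$ adapted random variables in a finite abelian group $G$, and suppose that the average of their conditional laws belongs to a convex set $K$. We prove that their sum falls in any given set with probability at most $\exp\{C\log^2(2n|G|)\}$ times the supremum of the same probability over i.i.d.\ sequences with law in $K$. A similar bound holds for bounded vectors in $\RR^d$ when the set is slightly enlarged. For real martingales with unbounded differences we obtain a comparison which does not involve $n$. Under bounds on sums of conditional moments, the tail at $(1+\delta)x$ is at most $\exp\{C\log^2(2/\delta)\}$ times the worst i.i.d.\ tail at $x$. Countably many moment functions are allowed, provided that they are nonnegative, nondecreasing on $[0,\infty)$ and uniformly $o(|z|)$ at zero. In general the two factors cannot be smaller than $|G|$ and $c/\delta$. We give applications to regressions with adaptive designs and to large deviations.
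\end{abstract}

\begin{keyword} Martingales; Deviation inequalities; Large deviations; Relative entropy; Linear regressions
\MSC Primary 60G42, 60E15, 60F10; Secondary 62J05.
\end{keyword}
\end{frontmatter}

\section{Introduction}

Let $(\xi_i)_{i\geq1}$ be independent and identically distributed (i.i.d.) centered random variables, and let $S_n=\xi_1+\dots+\xi_n$. Many tail bounds for $S_n$ depend on the law of $\xi_1$ only through a few quantities $n\EE[f(\xi_1)]$. The inequality of Fuk and Nagaev \cite{FN71} uses $f(z)=z^2$ and $f(z)=|z|^p$. That of Lanzinger and Stadtm\"uller \cite{LS00} uses $f(z)=z^2\exp\{(z^+)^\alpha\}$ with $\alpha\in(0,1)$. When this moment is finite, it gives
\[
\limsup_{n\to\infty}n^{-\alpha}\log\PP(S_n\geq nx)\leq-x^\alpha,\qquad x>0.
\]

For martingale differences $(\xi_i,\FF_i)$, unconditional moments lead to slower rates; see Lesigne and Voln\'y \cite{LV01} and Fan, Grama and Liu \cite{FGL12}. Fuk \cite{Fu73} recovered the polynomial rate by replacing $n\EE[f(\xi_1)]$ with $\sum_i\|\EE[f(\xi_i)|\FF_{i-1}]\|_\infty$. Fan \cite{F15} (see also \cite{FGL17}) recovered both rates with the smaller quantity
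\begin{equation}\label{budget}
\Big\|\sum_{i=1}^n\EE[f(\xi_i)|\FF_{i-1}]\Big\|_\infty,
\end{equation}
by the change of measure of Grama and Haeusler \cite{GH00}. These results suggest that dependence costs little once (\ref{budget}) is controlled. Their proofs, however, treat one kind of moment and one kind of event at a time.

The purpose of this paper is to prove a general statement of this type. Let $\mu_i$ be the conditional law of $\xi_i$ given $\FF_{i-1}$, and put
\[
\bar\mu_n=\frac1n\sum_{i=1}^n\mu_i .
\]
A bound on (\ref{budget}) says that the random measure $\bar\mu_n$ lies in a half-space. We therefore assume only that $\bar\mu_n$ lies in a convex set $K$. The individual laws $\mu_i$ are not restricted. Write $\PP_\mu$ for the probability under which the $\xi_i$ are i.i.d.\ with law $\mu$. For variables in a finite abelian group $G$ and for \emph{every} set $A\subset G$, our first result gives
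\begin{equation}\label{intro1}
\PP(S_n\in A,\ \bar\mu_n\in K)\leq\exp\{C\log^2(2n|G|)\}\sup_{\mu\in K}\PP_\mu(S_n\in A).
\end{equation}
By rounding, a version with a slightly enlarged set holds for bounded vectors in $\RR^d$. It covers any event determined by finitely many bounded additive statistics, such as a self-normalized sum or a least-squares estimator. No convexity or monotonicity of the event is needed.

The factor in (\ref{intro1}) is too large for probabilities that decay polynomially in $n$. Our second result removes the dependence on $n$ for tails of real martingales. Take any tail bound valid for all centered i.i.d.\ sums under the conditions $n\EE[f(\xi_1)]\leq1$, $f\in\mathfrak F$, where the functions $f$ satisfy the mild condition (F) of Section \ref{sec2}. Then the same bound holds for martingales under the corresponding conditions on (\ref{budget}), with $(1+\delta)x$ in place of $x$ and with a factor $\exp\{C\log^2(2/\delta)\}$.

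The closest earlier results are of Sanov type. Brand\~ao, Harrow, Lee and Peres \cite{BHLP} studied hypothesis testing against an adversary who chooses each $\mu_i$ from a convex set. Lacker \cite{L20} and Matsuura et al.\ \cite{M24} proved Sanov-type upper bounds in that setting. The entropy argument of Csisz\'ar \cite{C84} and the method of types give (\ref{intro1}) with the factor $(n+1)^{2|G|}$. This is of no use when the summands take $n$ or more values, which is the situation for heavy tails. In (\ref{intro1}) the exponent is polylogarithmic in the size of the alphabet.

Other comparisons are known for special events. Decoupling inequalities (Hitczenko \cite{H94}, de la Pe\~na and Gin\'e \cite{DG99}) compare the sizes of sums up to constant multiples, and such multiples change the constant in front of $x^\alpha$. Pinelis \cite{P94} extended exponential inequalities from independent sums to martingales. Bentkus \cite{B04} compared martingales having bounded differences with sums of two-valued variables. To our knowledge, no bound such as (\ref{intro1}) was known for arbitrary sets.

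Our method also starts with a change of measure, but we condition on the event itself and then modify the conditioned sequence. We split its terms at random into two halves, reveal the sums of the two halves, and join the first half of one copy to the second half of an independent copy. The total sum is unchanged, and the constraint is preserved by convexity. The relative entropy increases only by a multiple of the entropy of the revealed sums, while the variance of the compensator is halved. After logarithmically many rounds the compensator is almost deterministic, and the sequence can be compared with a Poisson process. Random splitting of this kind is the recombination dynamics of population genetics \cite{RRS98,CS18}. Copies that are conditionally independent given a sum appear in Tao \cite{T10}. The last step is an entropic form of Meyer's time change theorem \cite{M71}.

Section \ref{sec2} states the comparison theorems and lower bounds for their factors. Section \ref{sec3} contains the applications. All proofs are in Sections \ref{sec4}--\ref{sec7}.

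\section{Main results}\label{sec2}

Let $(\xi_i)_{i=1,\dots,n}$ be adapted to a filtration $(\FF_i)_{i=0,\dots,n}$, and set $S_k=\sum_{i=1}^k\xi_i$. We keep the notation $\mu_i$, $\bar\mu_n$ and $\PP_\mu$, using regular conditional laws. The letters $C$ and $c$ denote positive absolute constants whose values may change from line to line.

\begin{theorem}\label{th1}
Assume that the $\xi_i$ take values in a finite abelian group $G$ or, more generally, in a finite commutative monoid. Let $K$ be a nonempty convex set of probability measures on $G$, and let $A\subset G$. If $E$ is an event on which $S_n\in A$ and $\bar\mu_n\in K$, then
\[
\PP(E)\leq\exp\{C\log^2(2n|G|)\}\,\sup_{\mu\in K}\PP_\mu(S_n\in A).
\]
\end{theorem}

On $\RR^d$ we write $|\cdot|$ for the maximum norm, and $A^\delta$ for the open $\delta$-neighborhood of a set $A$.

\begin{corollary}\label{co1}
Assume that the $\xi_i$ take values in $\RR^d$. Let $K$ be a nonempty convex set of probability measures on $\RR^d$, let $A\subset\RR^d$, and let $0<\delta\leq R$. If $E$ is an event on which $S_n\in A$, $\bar\mu_n\in K$ and $\max_{i\leq n}|\xi_i|\leq R$, then
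\[
\PP(E)\leq\exp\{Cd^2\log^2(2nR/\delta)\}\,\sup_{\mu\in K}\PP_\mu(S_n\in A^\delta).
\]
\end{corollary}

For fixed $d$, the factor remains $\exp\{O(\log^2n)\}$ when $R$ and $1/\delta$ are powers of $n$. If $A$ and the laws in $K$ are carried by $\mathbf Z^d$, then the choice $\delta=1$ leaves the event unchanged.

We turn to unbounded real variables. Let $\mathfrak F$ be a countable family of Borel functions $f:\RR\to[0,\infty]$ satisfying the following condition.

\medskip
\noindent\textbf{(F)} Each $f\in\mathfrak F$ vanishes at $0$ and is nondecreasing on $[0,\infty)$, and $\sup_{f\in\mathfrak F}f(z)=o(|z|)$ as $z\to0$.
\medskip

\noindent Variances, moments of order $p>1$, the subexponential moments of the Introduction and positive upper bounds on the differences can all be expressed in this way. The best tail bound for i.i.d.\ sums under these moment conditions is
\[
P^*(x)=\sup\Big\{\PP_\mu(S_m\geq x):\ m\geq1,\ \mu\text{ centered},\ m\!\int\! f\,d\mu\leq1\text{ for all }f\in\mathfrak F\Big\}.
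\]
Define
\[
\Upsilon_k=\sup_{f\in\mathfrak F}\ \sum_{i=1}^k\EE[f(\xi_i)|\FF_{i-1}].
\]

\begin{theorem}\label{th2}
Assume (F). Let the $\xi_i$ be integrable real variables with $\EE[\xi_i|\FF_{i-1}]\leq0$. Then for all $x>0$ and $\delta\in(0,1]$,
\begin{equation}\label{tail}
\PP\big(S_k\geq(1+\delta)x\text{ and }\Upsilon_k\leq1\text{ for some }k\in[1,n]\big)\leq\exp\{C\log^2(2/\delta)\}\,P^*(x).
\end{equation}
\end{theorem}

The constant $C$ does not depend on $n$, $x$ or $\mathfrak F$. With $\delta$ fixed, (\ref{tail}) preserves polynomial rates. For exponential rates one can return to the level $x$.

\begin{corollary}\label{co2}
Assume the conditions of Theorem \ref{th2}. Suppose that $P^*(x)\leq Me^{-h(x)}$ for all $x>0$, where $h\geq0$ and $h(x)/x^r$ is nonincreasing for some $r>0$. Then for all $x>0$,
\[
\PP\big(S_k\geq x\text{ and }\Upsilon_k\leq1\text{ for some }k\in[1,n]\big)\leq M\exp\big\{-h(x)+C\log^2(2+rh(x))\big\}.
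\]
\end{corollary}

Thus the i.i.d.\ exponent $h(x)$ is kept together with its leading constant. Some loss is unavoidable in both theorems.

\begin{theorem}\label{th3}
(i) For every $m\geq1$ there is an example in Theorem \ref{th1}, with $n=2$ and $|G|=2m$, in which $\PP(E)=1$ and $\PP_\mu(S_2\in A)=1/|G|$ for all $\mu\in K$.

(ii) For every $\delta\in(0,1/20]$ there are a family $\mathfrak F$ satisfying (F) and a martingale with $\Upsilon_2\leq1$ such that $\PP(S_2\geq1+\delta)>c\,\delta^{-1}P^*(1)$.
\end{theorem}

\begin{remark}\rm
By (ii), no absolute factor makes (\ref{tail}) true with $\delta=0$. Our lower bounds are polynomial and our upper bounds are quasi-polynomial. We do not know whether $\log^2$ can be replaced by $\log$.
\end{remark}

\section{Applications}\label{sec3}

\subsection{Linear regressions}

Consider the model $X_k=\theta\phi_k+\varepsilon_k$ for $k\in[1,n]$, and put
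\[
V_k=\sum_{i=1}^k\phi_i^2,\qquad\theta_k=\frac1{V_k}\sum_{i=1}^k\phi_iX_i,\qquad T_k=(\theta_k-\theta)\sqrt{V_k},
\]
with $T_k=0$ if $V_k=0$. In \cite{F15} the design $(\phi_k)$ is independent of the noise. Here the design is adaptive: $\varepsilon_k$ is $\FF_k$-measurable and $\phi_k$ is any $\FF_{k-1}$-measurable variable. The first theorem compares such a design with i.i.d.\ designs, for the same noise law and for any set of values of $T_n$.

\begin{theorem}\label{th31}
Assume that the $\varepsilon_k$ have a common law and that $\varepsilon_k$ is independent of $\FF_{k-1}$. Let $R\geq1$, and let $\mathcal D$ be a convex set of laws on $[-R,R]$ which almost surely contains the empirical law of $\phi_1,\dots,\phi_n$. For $\rho\in\mathcal D$, let $\PP^\rho$ refer to the model with the same noise and with an i.i.d.\ design of law $\rho$ independent of the noise. Then for every Borel set $B$ and every $\delta\in(0,1]$,
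\[
\PP(T_n\in B,\ V_n\geq1)\leq e^{C\log^2(2nR/\delta)}\sup_{\rho\in\mathcal D}\PP^\rho(T_n\in B^\delta)+n\PP(|\varepsilon_1|>R).
\]
\end{theorem}

The next bound has the form of the inequality of Liptser and Spokoiny \cite{LS01}, with a general moment function in place of Gaussian noise.

\begin{theorem}\label{th32}
Let $f(z)=z^2g(|z|)$, where $g:[0,\infty)\to(0,\infty)$ is nondecreasing, and let $P^*$ correspond to $\mathfrak F=\{f\}$. Assume that $(\varepsilon_k,\FF_k)$ are martingale differences with $\EE[f(\varepsilon_k)|\FF_{k-1}]\leq1$. Then for all $x,v>0$, $s\geq1$ and $\delta\in(0,1]$,
\[
\PP\big(\pm T_k\geq(1+\delta)x\text{ and }v\leq V_k\leq sv\text{ for some }k\big)\leq(1+\log s)\,e^{C\log^2(2/\delta)}P^*(x).
\]
\end{theorem}

\subsection{Large deviations and moment bounds}

Corollary 2.1 of \cite{F15} concerns half-lines at the speed $n^\alpha$. The following comparison applies to all Borel sets in any dimension.

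\begin{theorem}\label{th33}
Let $K$ be a convex set of laws on $\RR^d$ with $\sup_{\mu\in K}\int e^{|z|^\beta}d\mu<\infty$ for some $\beta>0$. Let $(\xi_i)_{i\geq1}$ be adapted, with $\bar\mu_n\in K$ almost surely for all large $n$. Let $a_n,s_n\in[1,n^\kappa]$ for some $\kappa>0$, and assume that $s_n/\log^2n\to\infty$. Then for every Borel set $A$ and every $\delta>0$,
\[
\limsup_{n\to\infty}\frac1{s_n}\log\PP\Big(\frac{S_n}{a_n}\in A\Big)\leq\limsup_{n\to\infty}\frac1{s_n}\log\sup_{\mu\in K}\PP_\mu\Big(\frac{S_n}{a_n}\in A^\delta\Big).
\]
\end{theorem}

Theorem \ref{th2} makes no use of the way in which an i.i.d.\ bound was proved. For example, let $p\geq5$ and $a,\lambda>0$, and let $\Pi$ be a Poisson variable with mean $\lambda$. Pinelis \cite[Theorem 1.3]{P15} proved the following exact bound. If the $\xi_i$ are independent and centered, with $\sum_i\EE[\xi_i^2]\leq a^2\lambda$ and $\sum_i\EE[|\xi_i|^p]\leq a^p\lambda$, then $\EE[|S_n|^p]\leq a^p\EE[|\Pi-\lambda|^p]$. This yields a weak type inequality for martingales.

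\begin{theorem}\label{th34}
Let $p\geq5$. Assume that $(\xi_i,\FF_i)$ are martingale differences with $\sum_i\EE[\xi_i^2|\FF_{i-1}]\leq a^2\lambda$ and $\sum_i\EE[|\xi_i|^p|\FF_{i-1}]\leq a^p\lambda$ almost surely. Then for all $x>0$,
\[
\PP\Big(\max_{1\leq k\leq n}S_k\geq x\Big)\leq e^{C\log^2p}\,\frac{a^p\EE[|\Pi-\lambda|^p]}{x^p}.
\]
\end{theorem}

The $p$-th root of the additional factor tends to $1$ as $p\to\infty$.

\section{Proofs of Theorem \ref{th1} and Corollary \ref{co1}}\label{sec4}

We need three lemmas. The first two are forms of the chain rule for relative entropy.

\begin{lemma}\label{lem1}
Let the $\xi_i$ take values in a finite set or in $\RR$. Let $\PP(E)>0$ and $\QQ=\PP(\cdot|E)$. Under $\QQ$, the conditional law of $\xi_i$ given $\FF_{i-1}$ has a density $w_i$ with respect to $\mu_i$, and
\[
\sum_{i=1}^n\EE_{\QQ}\int(w_i\log w_i-w_i+1)\,d\mu_i\leq\log\frac1{\PP(E)}.
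\]
\end{lemma}

\noindent\emph{Proof.} Let $Z_i=\PP(E|\FF_i)/\PP(E)$. The density is given by $w_i(\xi_i)=\EE[Z_i|\FF_{i-1},\xi_i]/Z_{i-1}$. The $i$-th term equals $\EE_\QQ[\log w_i(\xi_i)]$. By Jensen's inequality it is at most $\EE[Z_i\log Z_i]-\EE[Z_{i-1}\log Z_{i-1}]$. We sum over $i$, and use $Z_n\leq1/\PP(E)$ and $\EE[Z_0\log Z_0]\geq0$.\hfill\qed

\medskip
For vectors $q,u\in[0,\infty)^D$, write $\|q\|=\sum_zq(z)$ and
\[
H(q|u)=\sum_{z=1}^D\Big(q(z)\log\frac{q(z)}{u(z)}-q(z)+u(z)\Big)\in[0,\infty].
\]
This function is positively homogeneous. On probability vectors it is the relative entropy.

Consider a filtration $(\GG_i)_{i=0,\dots,m}$, adapted labels $\zeta_i\in\{0,1,\dots,D\}$, and $\GG_{i-1}$-measurable vectors $u_i\in[0,\infty)^D$. Set $q_i(z)=\PP(\zeta_i=z|\GG_{i-1})$ for $z=1,\dots,D$, and
\begin{equation}\label{HG}
\mathcal H=\EE\sum_{i=1}^mH(q_i|u_i),\qquad\Gamma=\EE\sum_{i=1}^m\|q_i\|^2.
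\end{equation}

\begin{lemma}\label{lem2}
Let $W$ be a random variable with at most $N$ values. Let $\mathcal H_w$ and $\Gamma_w$ be the quantities (\ref{HG}) under $\PP(\cdot|W=w)$, with the same $\GG_i$, $\zeta_i$ and $u_i$. Then
\[
\sum_w\PP(W=w)\mathcal H_w\leq\mathcal H+\log N,\qquad\sum_w\PP(W=w)\Gamma_w\leq\Gamma+\tfrac12\log N.
\]
\end{lemma}

\noindent\emph{Proof.} Let $q_i'(z)=\PP(\zeta_i=z|\GG_{i-1},W)$. The two left sides are the quantities (\ref{HG}) with $q_i'$ in place of $q_i$. Since $\EE[q_i'|\GG_{i-1}]=q_i$,
\[
\EE H(q_i'|u_i)=\EE H(q_i|u_i)+\EE H(q_i'|q_i),\qquad\EE\|q_i'\|^2=\EE\|q_i\|^2+\EE(\|q_i'\|-\|q_i\|)^2.
\]
Let $d_i$ be the relative entropy between the two conditional laws of $\zeta_i$ on $\{0,\dots,D\}$. Then $H(q_i'|q_i)\leq d_i$, because the omitted term for $z=0$ is nonnegative. Pinsker's inequality gives $(\|q_i'\|-\|q_i\|)^2\leq d_i/2$. Finally, $\EE[d_i]$ is the conditional mutual information of $\zeta_i$ and $W$ given $\GG_{i-1}$. It is at most $\mathrm{Ent}(W|\GG_{i-1})-\mathrm{Ent}(W|\GG_i)$, where $\mathrm{Ent}$ is the conditional Shannon entropy. Hence $\sum_i\EE[d_i]\leq\log N$.\hfill\qed

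\medskip
For the main lemma, fix elements $g_1,\dots,g_D$ and $b$ of a commutative monoid, and put $g_0=0$. A \emph{representation} of $b$ is an identity $b=g_{z_1}+\dots+g_{z_k}$ with all $z_j\geq1$. Let $N\geq\max\{2,D\}$ be such that every representation has at most $N$ terms, and such that the subsums of all representations take at most $N$ values in total. Fix also a convex set $\mathcal K\subset[0,\infty)^D\times[0,\infty)$ for which
\[
U^*(z)=\sup\{U(z):(U,r)\in\mathcal K\}<\infty,\qquad z=1,\dots,D.
\]

A \emph{scheme} is a probability space carrying $\GG_i,\zeta_i,u_i$ as above, for some $m$, and a random variable $r$, such that almost surely
\[
\sum_{i=1}^mg_{\zeta_i}=b\qquad\text{and}\qquad(U,r)\in\mathcal K,\quad\text{where }U=\sum_{i=1}^mu_i.
\]
Its \emph{cost} is $\Psi=\mathcal H+\EE[r]\geq0$. A scheme conditioned on an event of positive probability is again a scheme. For $v\in[0,\infty)^D$, let $\Pi_v=\sum_zN_zg_z$, where the $N_z$ are independent Poisson variables with means $v(z)$.

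\begin{lemma}\label{lem3}
If there is a scheme with cost at most $\Psi_0<\infty$, then there is a point $(\bar U,\bar r)\in\mathcal K$ such that, with $v=\bar U+U^*/N$,
\[
e^{-\bar r}\,\PP(\Pi_v=b)\geq\exp\big\{-\Psi_0-\|U^*\|/N-C\log^2N\big\}.
\]
\end{lemma}

\noindent\emph{Proof.} For any scheme, put
\[
V=\sum_{z:\,U^*(z)>0}\frac{\mathrm{Var}\,U(z)}{U^*(z)^2}.
\]
We have $V\leq D\leq N$. Also $\Gamma\leq\EE\sum_i\|q_i\|\leq N$, since $\EE\sum_i\|q_i\|$ is the mean number of nonzero labels.

\emph{Step 1: recombination.} Take a scheme of finite cost. Add fair bits $\beta_1,\dots,\beta_m\in\{0,1\}$, independent of each other and of the scheme, and let $\GG_i'=\GG_i\vee\sigma(\beta_1,\dots,\beta_i)$. Put
\[
\zeta_i^1=\beta_i\zeta_i,\qquad\zeta_i^2=(1-\beta_i)\zeta_i,\qquad W=\Big(\sum_ig_{\zeta_i^1},\ \sum_ig_{\zeta_i^2}\Big).
\]
Then $W$ has at most $N^2$ values, and its two coordinates add up to $b$. Given $\GG_{i-1}'$, each of $\zeta_i^1,\zeta_i^2$ equals $z\geq1$ with probability $q_i(z)/2$. With the vectors $u_i/2$, each of the two label sequences therefore has the quantities (\ref{HG}) equal to $\mathcal H/2$ and $\Gamma/4$.

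For a value $w$ of positive probability, let $\PP_w=\PP(\cdot|W=w)$. We define a scheme with $2m$ steps on the product space with measure $\PP_w\otimes\PP_w$, whose points are written $(\omega,\omega')$. Its filtration is $\GG'_{i\wedge m}\otimes\GG'_{(i-m)^+}$. Its labels and vectors are
\[
\zeta_1^1(\omega),\dots,\zeta_m^1(\omega),\zeta_1^2(\omega'),\dots,\zeta_m^2(\omega')
\]
and
\[
\tfrac12u_1(\omega),\dots,\tfrac12u_m(\omega),\tfrac12u_1(\omega'),\dots,\tfrac12u_m(\omega'),
\]
and its terminal variable is $(r(\omega)+r(\omega'))/2$. The sum of the corresponding elements is $b$, because $W(\omega)=W(\omega')$. The new pair $(U,r)$ is the midpoint of two points of $\mathcal K$. So this is a scheme. Denote its characteristics by $\Psi^w,\Gamma^w,V^w$.

By independence of $\omega$ and $\omega'$, the conditional laws in each block are those computed on one factor under $\PP_w$. Applying Lemma \ref{lem2} to each block, we get
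\begin{equation}\label{rec1}
\sum_w\PP(W=w)\Psi^w\leq\Psi+4\log N,\qquad\sum_w\PP(W=w)\Gamma^w\leq\frac\Gamma2+2\log N.
\end{equation}
Averaging two independent copies halves a variance, and conditioning does not increase it on average. Hence
\begin{equation}\label{rec2}
\sum_w\PP(W=w)V^w\leq V/2.
\end{equation}

\emph{Step 2: iteration.} Let $\Psi_*\leq\Psi_0$ be the infimum of the costs of all schemes. Put $J=\lceil\log_2(N+N^{21})\rceil$ and
\[
\Phi_j=\Psi+2^{j-J}(\Gamma+N^{20}V),\qquad 0\leq j\leq J.
\]
Start with a scheme of cost at most $\Psi_*+1$, so that $\Phi_0\leq\Psi_*+2$. For $j<J$, (\ref{rec1}) and (\ref{rec2}) show that some value $w$ gives a new scheme whose $\Phi_{j+1}$ exceeds the old $\Phi_j$ by at most $6\log N$. After $J$ rounds we reach a scheme with
\[
\Psi+\Gamma+N^{20}V\leq\Psi_*+\Lambda,\qquad\Lambda=2+6J\log N\leq2+200\log^2N.
\]
Since $\Psi\geq\Psi_*$, it follows that $V\leq\Lambda N^{-20}\leq1/(8N^2)$. By Chebyshev's inequality, the event
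\[
E=\big\{|U(z)-\EE U(z)|\leq U^*(z)/(2N)\text{ for all }z\big\}
\]
has probability at least $1/2$.

Apply Lemma \ref{lem2} with $W=\one_E$. If $\PP(E^c)>0$, the scheme conditioned on $E^c$ has cost at least $\Psi_*$. So the scheme conditioned on $E$ satisfies
\begin{equation}\label{good}
\Psi+\Gamma\leq\Psi_*+2\Lambda+3.
\end{equation}
We work with this scheme from now on, and put $(\bar U,\bar r)=\EE(U,r)$. This point belongs to $\mathcal K$, because a convex set in finite dimension contains the mean of any integrable vector with values in it. By the definition of $E$, almost surely $U\leq v=\bar U+U^*/N$ in every coordinate.

\emph{Step 3: comparison with Poisson variables.} For $y$ in the monoid and $t\in[0,\infty)^D$, let
\[
F(y,t)=\sum\prod_{z=1}^D\frac{t(z)^{a_z}}{a_z!},
\]
where the sum runs over all nonnegative integers $a_1,\dots,a_D$ with $y+\sum_za_zg_z=b$. This power series has nonnegative coefficients, and $\partial F(y,t)/\partial t(z)=F(y+g_z,t)$. Hence for $u\in[0,\infty)^D$,
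\begin{equation}\label{F}
F(y,t+u)\geq F(y,t)+\sum_{z=1}^Du(z)F(y+g_z,t).
\end{equation}
Set $y_i=\sum_{j\leq i}g_{\zeta_j}$, $t_i=v-\sum_{j\leq i}u_j\geq0$ and $h_i=F(y_i,t_i)$. Then $t_i$ is $\GG_{i-1}$-measurable, and
\[
h_0=e^{\|v\|}\PP(\Pi_v=b),\qquad h_i\leq e^{\|v\|},\qquad h_m\geq1.
\]
Put $q_i(0)=1-\|q_i\|$ and $u_i(0)=1$. By (\ref{F}) and the concavity of the logarithm,
\begin{align*}
\log h_{i-1}&\geq\sum_{z=0}^Dq_i(z)\log\frac{u_i(z)F(y_{i-1}+g_z,t_i)}{q_i(z)}\\
&=\EE[\log h_i|\GG_{i-1}]-H(q_i|u_i)+\|u_i\|-\|q_i\|-q_i(0)\log q_i(0)\\
&\geq\EE[\log h_i|\GG_{i-1}]-H(q_i|u_i)+\|u_i\|-\|q_i\|^2.
\end{align*}
The last line uses $-(1-s)\log(1-s)\geq s-s^2$ on $[0,1]$. By backward induction each $\log h_i$ is integrable, and $\log h_0\geq\|\bar U\|-\mathcal H-\Gamma$. Therefore
\[
\log\PP(\Pi_v=b)-\bar r\geq-\Psi-\Gamma-\|U^*\|/N,
\]
and (\ref{good}) gives the assertion.\hfill\qed

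\medskip
\noindent\emph{Proof of Theorem \ref{th1}.} Assume $\PP(E)>0$. Choose $a\in A$ such that $E_a=E\cap\{S_n=a\}$ has probability at least $\PP(E)/|G|$. Use the elements of $G$ as the $D=|G|$ nonzero labels. In the monoid $G\times\{0,1,2,\dots\}$, put $g_z=(z,1)$ and $b=(a,n)$. We may take $N=2n|G|$. Let $\mathcal K=\{(n\mu,0):\mu\in K\}$, so that $\|U^*\|\leq n|G|$.

Under $\PP(\cdot|E_a)$, the choices $\GG_i=\FF_i$, $\zeta_i=\xi_i$, $u_i=\mu_i$ and $r=0$ define a scheme. By Lemma \ref{lem1}, its cost is at most $\log(|G|/\PP(E))$. Lemma \ref{lem3} provides $\mu'\in K$ such that $v=n\mu'+U^*/N$ satisfies
\[
\PP(\Pi_v=b)\geq\PP(E)\,e^{-C\log^2N}.
\]
For each $z\in G$ choose $\mu^z\in K$ with $n\mu^z(z)\geq U^*(z)/2$, and put
\[
\mu=\frac1{n+1}\Big(n\mu'+\frac1{|G|}\sum_{z\in G}\mu^z\Big)\in K.
\]
Then $v\leq(n+1)\mu$ and $\|v\|\geq n$. Writing $*$ for convolution on $G$, we obtain
\[
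\PP(\Pi_v=b)=\frac{e^{-\|v\|}}{n!}v^{*n}(a)\leq\frac{e^{-n}(n+1)^n}{n!}\mu^{*n}(a)\leq e\,\PP_\mu(S_n\in A).
\]
The theorem follows.\hfill\qed

\medskip
\noindent\emph{Proof of Corollary \ref{co1}.} Let $m$ be the least integer exceeding $2n(nR/\delta+1)$. Let $G=(\mathbf Z/m\mathbf Z)^d\cup\{\infty\}$, where $\infty$ is an absorbing element. Define $\chi(z)=\lfloor nz/\delta\rfloor\bmod m$, coordinatewise, if $|z|\leq R$, and $\chi(z)=\infty$ otherwise. Let $A'$ be the set of all sums $\sum_{i=1}^n\chi(z_i)$ with $|z_i|\leq R$ and $\sum_iz_i\in A$.

Suppose that $\sum_i\chi(z_i')=\sum_i\chi(z_i)$ for such $z_i$. Then all $|z_i'|\leq R$, and by the choice of $m$ the two sums of integer parts are equal. Hence $|\sum_iz_i'-\sum_iz_i|<\delta$, so that $\sum_iz_i'\in A^\delta$. We apply Theorem \ref{th1} to the variables $\chi(\xi_i)$, the set $A'$ and the image of $K$ under $\chi$. Since $\log(2n|G|)\leq Cd\log(2nR/\delta)$, the corollary follows.\hfill\qed

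\section{Proofs of Theorem \ref{th2} and Corollary \ref{co2}}\label{sec5}

Lemma \ref{lem3} will be applied to the large positive differences, and the variable $r$ will record the cost of the others. For a finite measure $\nu$ on $\RR$ with $\int|z|\,d\nu<\infty$, let $Y_\nu$ be the centered compound Poisson variable with L\'evy measure $\nu$. If $\nu$ is carried by $[-h,h]$ and $\sigma^2=\int z^2d\nu>0$, the Berry--Esseen inequality gives
\begin{equation}\label{BE}
\sup_t|\PP(Y_\nu\leq\sigma t)-\Phi(t)|\leq h/\sigma,
\end{equation}
where $\Phi$ is the standard normal distribution function.

In this section $\delta$ is smaller than a suitable absolute constant. Put $\ell=\log(1/\delta)$, $L=100\delta^{-2}+4$, and
\[
\psi_\nu(\lambda)=\int_{z\leq\delta^2}(e^{\lambda z}-1-\lambda z)\,d\nu,\qquad\psi_\nu^*(y)=\sup_{\lambda\geq0}\big(\lambda y-\psi_\nu(\lambda)\big).
\]
The function $\psi^*$ is nonnegative, and it is jointly convex and positively homogeneous in $(\nu,y)$. The next lemma reverses the exponential Markov inequality.

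\begin{lemma}\label{lem4}
Assume that $\nu$ is carried by $(-\infty,\delta^2]$ and satisfies
\begin{equation}\label{apriori}
\int_{[-1,2]}z^2\,d\nu\leq100,\qquad\int_{z<-1}|z|\,d\nu\leq2.
\end{equation}
Then for all $y\leq L$,
\[
\PP(Y_\nu\geq y-\delta)\geq\exp\{-\psi_\nu^*(y)-C\ell^2\}.
\]
\end{lemma}

\noindent\emph{Proof.} We may assume $\psi_\nu^*(y)<\infty$, which implies $\psi_\nu'(\infty)\geq y$. Put $y_0=(y-\delta/2)^+$. Choose $\lambda\geq0$ with $\psi_\nu'(\lambda)=y_0$, taking $\lambda=0$ if $y_0=0$. Under $d\PP_\lambda=e^{\lambda Y_\nu-\psi_\nu(\lambda)}d\PP$, the variable $Z=Y_\nu-y_0$ is centered compound Poisson with L\'evy measure $\nu_\lambda=e^{\lambda z}\nu$. Moreover,
\[
\lambda Y_\nu-\psi_\nu(\lambda)\leq\psi_\nu^*(y)+\lambda(Z-\delta/2).
\]
It is therefore enough to prove that
\begin{equation}\label{goal}
\PP_\lambda\big(Z\geq-\delta/2,\ \lambda(Z-\delta/2)\leq C\ell^2\big)\geq c\delta^2.
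\end{equation}

Let $t=8\ell/\lambda\in(0,\infty]$ and $h=\max\{\delta^2,\min\{1,t\}\}$. Write $Z=Z_1+Z_2$, where $Z_1$ and $Z_2$ are the independent centered parts with jumps in $[-h,\delta^2]$ and in $(-\infty,-h)$. We have
\[
m:=\int_{z<-h}e^{\lambda z/2}\,d\nu\leq C.
\]
For $h=1$ this follows from (\ref{apriori}). For $h<1$ we have $h\geq t$, so the integrand is at most $\delta^4$, while $\nu(-\infty,-\delta^2)\leq100\delta^{-4}+2$. With $\PP_\lambda$-probability at least $e^{-m}$, the part $Z_2$ has no jump. In that case $Z_2=\int_{z<-h}|z|e^{\lambda z}d\nu\geq0$, and $\lambda Z_2\leq m$ because $se^{-s}\leq e^{-s/2}$ for $s\geq0$.

The jumps of $Z_1$ are bounded by $h$, and its variance satisfies
\[
\sigma^2\leq100+\delta^2\int_{z>0}z(e^{\lambda z}-1)\,d\nu\leq100+\delta^2y_0\leq C.
\]
We claim that
\begin{equation}\label{Z1}
\PP_\lambda(-\delta/2\leq Z_1\leq3h\ell)\geq c\delta^2.
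\end{equation}
If $\sigma\geq10h$, then (\ref{BE}) gives $\PP_\lambda(0<Z_1\leq10h)\geq ch/\sigma\geq c\delta^2$, which is enough. Suppose that $\sigma<10h$. Cantelli's inequality gives $\PP_\lambda(Z_1\geq-\delta/2)\geq c\delta^2$. Also $\EE_\lambda[e^{Z_1/h}]\leq e^{\sigma^2/h^2}\leq e^{100}$, so that $\PP_\lambda(Z_1>3h\ell)\leq e^{100}\delta^3$. Thus (\ref{Z1}) holds for small $\delta$.

On the event in (\ref{Z1}) we have $\lambda(Z_1-\delta/2)\leq24\ell^2$. Indeed, either $h=\delta^2$ and $3h\ell\leq\delta/2$, or $h\leq t$. Combining this with the estimate for $Z_2$, we obtain (\ref{goal}).\hfill\qed

\medskip
\noindent\emph{Proof of Theorem \ref{th2}.} By scaling we take $x=1$. It suffices to prove (\ref{tail}) for small $\delta$, with the level $1+6\delta$. Put $\pi=P^*(1)$. We may assume $\pi<1/10$.

\emph{Step 1: admissible L\'evy measures.} Let $K$ be the set of finite measures $\nu$ on $\RR$ with $\int|z|\,d\nu<\infty$ and $\int f\,d\nu\leq1$ for all $f\in\mathfrak F$. This set is convex, and it contains every measure smaller than one of its elements. We have
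\begin{equation}\label{CP}
\PP(Y_\nu>1)\leq\pi,\qquad\nu\in K.
\end{equation}
To see this, fix $s<1$. For large $m$, complete $s\nu/m$ to a centered probability measure $\mu$ by adding one atom. This atom lies at a point $O(1/m)$. By (F), $m\int f\,d\mu\leq s+o(1)$ uniformly in $f$. Under $\PP_\mu$, the sum $S_m$ converges in law to $Y_{s\nu}$. Letting $m\to\infty$ and then $s\to1$ gives (\ref{CP}).

Every $\nu\in K$ satisfies (\ref{apriori}). If the first bound failed, (\ref{BE}) applied to the restriction of $\nu$ to $[-1,2]$ would contradict (\ref{CP}). If the second failed, some $\nu'\in K$ carried by $(-\infty,-1)$ would satisfy $\int|z|\,d\nu'=2$. Then $\PP(Y_{\nu'}=2)\geq e^{-2}>\pi$, which is again a contradiction.

Next let $s=\min\{\nu(2,\infty),1/4\}$. By the monotonicity in (F), the point mass $s$ at $2$ belongs to $K$. So (\ref{CP}) gives $1-e^{-s}\leq\pi$, and hence $\nu(2,\infty)\leq2\pi$.

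Put $\nu_k=\mu_1+\dots+\mu_k$. These measures are predictable and increasing, and $\Upsilon_k\leq1$ means that $\nu_k\in K$. Consequently
\begin{equation}\label{huge}
\PP(\nu_i\in K\text{ and }\xi_i>2\text{ for some }i)\leq\EE\sum_i\one_{\{\nu_i\in K\}}\mu_i(2,\infty)\leq2\pi.
\end{equation}

\emph{Step 2: stopping and rounding.} Let $I=(\delta^2,2]$ and $a(\nu)=\int_Iz\,d\nu$. For $\nu\in K$, (\ref{apriori}) gives $a(\nu)\leq100\delta^{-2}$ and $\nu(I)\leq100\delta^{-4}$. Define
\[
B_k=\sum_{i\leq k}\xi_i\one_{\{\xi_i\in I\}},\qquad M_k=\sum_{i\leq k}\Big(\xi_i\one_{\{\xi_i\leq\delta^2\}}-\int_{z\leq\delta^2}z\,d\mu_i\Big).
\]
Since $\int z\,d\mu_i\leq0$, we have $S_k\leq B_k-a(\nu_k)+M_k$ whenever $\max_{i\leq k}\xi_i\leq2$. Let $\tau$ be the first $k\leq n$ such that
\[
\nu_k\in K\qquad\text{and}\qquad B_k-a(\nu_k)+M_k^+\geq1+6\delta,
\]
with $\tau=\infty$ if there is none. Put $E=\{\tau\leq n\}$. In view of (\ref{huge}), it remains to prove that $\PP(E)\leq e^{C\ell^2}\pi$. Assume $\PP(E)>0$.

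On $E$, the minimality of $\tau$ gives $B_\tau\leq L$. Thus at most $L\delta^{-2}$ of the variables $\xi_1,\dots,\xi_\tau$ lie in $I$. Put $\Delta=\delta^3/L$ and $D=\lfloor2/\Delta\rfloor$. For $z=1,\dots,D$, let $I_z=\{t\in I:\lfloor t/\Delta\rfloor=z\}$ and $\hat\nu(z)=\nu(I_z)$. Define
\[
\zeta_i=\lfloor\xi_i/\Delta\rfloor\one_{\{\xi_i\in I,\ i\leq\tau\}},\qquad u_i=\hat\mu_i\one_{\{i\leq\tau\}}.
\]
On $E$, the integer $b=\sum_i\zeta_i$ satisfies $0\leq b\leq L/\Delta$ and $B_\tau\leq b\Delta+\delta$. For each such $b$, set
\[
y_b(\nu)=1+4\delta-b\Delta+a(\nu),\qquad r_b(\nu)=\psi_\nu^*(y_b(\nu)).
\]
The function $r_b$ is convex, and $y_b\leq L$ on $K$. On $E$ we have $M_\tau^+\geq y_b(\nu_\tau)+\delta$.

\emph{Step 3: construction of a scheme.} Almost surely on $E$, there is $\lambda\in\{0,1/L,2/L,\dots\}$ with
\begin{equation}\label{lambda}
\lambda M_\tau-\psi_{\nu_\tau}(\lambda)\geq r_b(\nu_\tau)-1+\delta\lambda.
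\end{equation}
If $y_b(\nu_\tau)\leq0$, take $\lambda=0$. Otherwise $M_\tau\geq y_b(\nu_\tau)+\delta$. Observe that $M_\tau\leq\psi_{\nu_\tau}'(\infty)$ almost surely: this limit is infinite if $\nu_\tau$ charges $(0,\delta^2]$, and equals $\int_{z<0}|z|\,d\nu_\tau$ if it does not. So the supremum defining $r_b(\nu_\tau)$ is attained. Since $\psi_{\nu_\tau}$ is nondecreasing and $y_b\leq L$, rounding the maximizer down to a multiple of $1/L$ loses at most $1$. This proves (\ref{lambda}).

Partition $E$ according to $b$ and the least $\lambda$ satisfying (\ref{lambda}). The sum of $e^{-\delta\lambda}$ over all pairs $(b,\lambda)$ is at most $\delta^{-C}$. Hence one part $E'$, with fixed $b$ and $\lambda$, satisfies
\[
\PP(E')\geq\delta^Ce^{-\delta\lambda}\PP(E).
\]
Let $\QQ=\PP(\cdot|E')$. Take $g_z=z$ in the monoid of nonnegative integers, and put
\[
\mathcal K=\{(\hat\nu,r):\ \nu\in K,\ r_b(\nu)\leq r<\infty\}.
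\]
This set is convex. Under $\QQ$, the objects $\FF_i,\zeta_i,u_i$ and $r=r_b(\nu_\tau)$ form a scheme.

To bound its cost we use Lemma \ref{lem1}. The integrands there are nonnegative, so we may keep only the indices $i\leq\tau$ and the sets $I$ and $(-\infty,\delta^2]$. By the log-sum inequality, the integral over $I$ is at least $H(q_i|u_i)$. On $(-\infty,\delta^2]$ we use Young's inequality in the form
\[
w\log w-w+1\geq\lambda z(w-1)-(e^{\lambda z}-1-\lambda z).
\]
The terms on the right are integrable, because $\QQ\leq\PP/\PP(E')$. Since $\{i\leq\tau\}\in\FF_{i-1}$, we obtain
\[
\log\frac1{\PP(E')}\geq\mathcal H+\EE_\QQ[\lambda M_\tau-\psi_{\nu_\tau}(\lambda)]\geq\mathcal H+\EE_\QQ[r]-1+\delta\lambda.
\]
Thus the cost is at most $\log(1/\PP(E))+C\ell$.

\emph{Step 4: return to a compound Poisson variable.} The numbers $L$, $D$, $b$ and $\|U^*\|$ are all at most $\delta^{-C}$. Choose $N=\delta^{-C_1}$, with an absolute constant $C_1$ so large that $N\geq\max\{D,b+1,\|U^*\|\}$ and that $\gamma=2D/N$ satisfies $\gamma b\leq1$ and $\gamma L\leq\delta$. Lemma \ref{lem3} provides $\nu\in K$ such that $v=\hat\nu+U^*/N$ satisfies
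\begin{equation}\label{fromlem}
e^{-r_b(\nu)}\PP(\Pi_v=b)\geq\PP(E)e^{-C\ell^2}.
\end{equation}
For each $z$ choose $\nu^z\in K$, carried by $I_z$, with mass $U^*(z)/2$. Put
\[
\nu'=\frac1{1+\gamma}\Big(\nu|_{(-\infty,2]}+\frac2N\sum_{z=1}^D\nu^z\Big)\in K.
\]
Then $\hat\nu'=v/(1+\gamma)$ and $a(\nu')\leq a(\nu)+\delta$. Write $Y_{\nu'}=B'-a(\nu')+M'$, where $B'$ is the sum of the jumps in $I$ and $M'$ is the independent centered part with jumps in $(-\infty,\delta^2]$.

A representation of $b$ has at most $b$ terms. Therefore
\[
\PP(B'\geq b\Delta)\geq\PP(\Pi_{v/(1+\gamma)}=b)\geq(1+\gamma)^{-b}\PP(\Pi_v=b)\geq e^{-1}\PP(\Pi_v=b).
\]
Let $y'=y_b(\nu)/(1+\gamma)$. Then $y_b(\nu)-\delta\leq y'\leq L$. By homogeneity, $\psi_{\nu'}^*(y')=r_b(\nu)/(1+\gamma)\leq r_b(\nu)$. So Lemma \ref{lem4} gives
\[
\PP\big(M'\geq y_b(\nu)-2\delta\big)\geq e^{-r_b(\nu)-C\ell^2}.
\]
When both events occur, $Y_{\nu'}\geq b\Delta-a(\nu)+y_b(\nu)-3\delta=1+\delta$. By independence, (\ref{CP}) and (\ref{fromlem}), we conclude that $\pi\geq\PP(E)e^{-C\ell^2}$.\hfill\qed

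\medskip
\noindent\emph{Proof of Corollary \ref{co2}.} Apply Theorem \ref{th2} at the point $x/(1+\delta)$, with $\delta=1/(1+rh(x))$. The assumption on $h$ gives $h(x/(1+\delta))\geq(1+\delta)^{-r}h(x)\geq h(x)-1$.\hfill\qed

\section{Proof of Theorem \ref{th3}}\label{sec6}

(i) Let $G=(\mathbf Z/m\mathbf Z)\times(\mathbf Z/2\mathbf Z)$, and let $Z$ be uniform on $\mathbf Z/m\mathbf Z$. Put $\xi_1=(Z,0)$ and $\xi_2=(-Z,1)$, with the natural filtration, and take $A=\{(0,1)\}$. Let $K$ consist of the measures $(\mu_1+\rho)/2$, where $\rho$ is any law on $(\mathbf Z/m\mathbf Z)\times\{1\}$. Then $S_2\in A$ and $\bar\mu_2\in K$ surely. For $\mu\in K$ we have $\PP_\mu(S_2\in A)=1/(2m)$.

\medskip
(ii) Fix $\delta$, and let $\kappa>0$ be small. Choose $\mathfrak F$ so that the conditions $\int f\,d\nu\leq1$ read
\begin{gather*}
\int\min\{z^2/\kappa,|z|\}\,d\nu\leq\kappa,\qquad\int_{z\geq2/5}e^{z/\delta}\,d\nu\leq\kappa,\qquad\nu(4/5,\infty)=0,\\
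\nu[t,\infty)\leq\kappa e^{-t/\delta}\quad\text{for all rational }t\in[1/10,1].
\end{gather*}
Condition (F) holds, and the last bound extends to all real $t\in[1/10,1]$.

Let $z_j=1/4+j\delta$ for integers $0\leq j\leq1/(8\delta)$. Let $\xi_1$ equal $z_j$ with probability $\kappa e^{-z_j/\delta}/10$. Given $\xi_1=z_j$, let $\xi_2$ equal $1+\delta-z_j$ with probability $\kappa e^{-(1+\delta-z_j)/\delta}/10$. In both cases, the remaining mass is placed at the negative point which centers the law. If $\xi_1<0$, let $\xi_2=0$.

The measure $\nu_2=\mu_1+\mu_2$ satisfies $\nu_2[t,\infty)\leq0.3\,\kappa e^{-t/\delta}$ for $t>0$, and $\int|z|\,d\nu_2=2\int z^+d\nu_2\leq\kappa$. Also $z_j<2/5$ and $1+\delta-z_j\leq4/5$. Hence $\Upsilon_2\leq1$. Summing over $j$ gives
\begin{equation}\label{lower}
\PP(S_2\geq1+\delta)\geq c\,\delta^{-1}\kappa^2e^{-1/\delta}.
\end{equation}

Now let $\xi_1,\dots,\xi_m$ be i.i.d.\ with a centered law $\mu$, and suppose that $\nu=m\mu$ satisfies the conditions above. The sum $S'=\sum_i\xi_i\one_{\{|\xi_i|\leq\kappa\}}$ has mean at most $\kappa$ and variance at most $\kappa^2$. By Bernstein's inequality, $\PP(S'>\delta)=o(\kappa^2)$ as $\kappa\to0$, uniformly in $m$ and $\mu$.

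Put $Z_i=\xi_i\one_{\{\xi_i>\kappa\}}$, so that $\sum_i\EE[Z_i]\leq\kappa$. If $S_m\geq1$ and $S'\leq\delta$, then $\sum_iZ_i\geq1-\delta$. There are two cases.

In the first case, the sum of the $Z_i$ without the two largest exceeds $\delta$. Then $\sum Z_iZ_jZ_k\geq\delta^3$, where the sum runs over distinct indices. By Markov's inequality, this has probability at most $\kappa^3/\delta^3$.

In the second case, there are $i\neq j$ with $Z_i\in[2/5,4/5]$ and $Z_j\geq1-2\delta-Z_i\geq1/10$. This has probability at most
\[
\int_{[2/5,4/5]}\nu[1-2\delta-z,\infty)\,\nu(dz)\leq e^2\kappa^2e^{-1/\delta}.
\]
Thus $P^*(1)\leq8\kappa^2e^{-1/\delta}$ for small $\kappa$. Together with (\ref{lower}), this proves (ii).\hfill\qed

\section{Proofs of Theorems \ref{th31}--\ref{th34}}\label{sec7}

\noindent\emph{Proof of Theorem \ref{th31}.} Put $\xi_k=(\phi_k\varepsilon_k,\phi_k^2)$. Let $K$ be the set of laws of $(\phi\varepsilon_1,\phi^2)$, where $\phi$ is independent of $\varepsilon_1$ and has its law in $\mathcal D$. This set is convex. The measure $\bar\mu_n$ corresponds to the empirical law of the design, so it belongs to $K$ almost surely. If $\max_k|\varepsilon_k|\leq R$, then $\max_k|\xi_k|\leq R^2$.

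Apply Corollary \ref{co1} with the bound $R^2$, the accuracy $\delta'=\delta/(3nR^2)$ and the set
\[
A=\{(u,v):\ v\geq1,\ |u|\leq nR^2,\ u/\sqrt v\in B\}.
\]
If $(u',v')$ is within $\delta'$ of $(u,v)\in A$, then $v'\geq2/3$ and $|u'/\sqrt{v'}-u/\sqrt v|\leq(2+nR^2)\delta'\leq\delta$, the first of these two bounds being strict. So $S_n\in A^{\delta'}$ implies $T_n\in B^\delta$, and the result follows.\hfill\qed

\medskip
\noindent\emph{Proof of Theorem \ref{th32}.} Cover $[v,sv]$ by at most $1+4\delta^{-1}\log s$ intervals of the form $[v'/(1+\delta/3),v']$. For each $v'$, put $\xi_i=\pm\phi_i\varepsilon_i\one_{\{V_i\leq v'\}}/\sqrt{v'}$. These are martingale differences. Since $f(az)\leq a^2f(z)$ for $|a|\leq1$, they satisfy $\Upsilon_n\leq1$. If $V_k$ lies in the interval and $\pm T_k\geq(1+\delta)x$, then
\[
S_k\geq\frac{(1+\delta)x}{\sqrt{1+\delta/3}}\geq(1+\delta/2)x.
\]
Apply Theorem \ref{th2} with $\delta/2$, and sum over the intervals.\hfill\qed

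\medskip
\noindent\emph{Proof of Theorem \ref{th33}.} Let $R_n=n^{(\kappa+1)/\beta}+\delta n^\kappa$. For large $n$,
\[
\PP\Big(\max_{i\leq n}|\xi_i|>R_n\Big)\leq n\,\EE[\bar\mu_n(|z|>R_n)]=O\big(n\exp\{-n^{\kappa+1}\}\big),
\]
which is negligible at the speed $s_n$. On the complementary event, apply Corollary \ref{co1} to the set $a_nA$ with the accuracy $\delta a_n$. The factor is $\exp\{O(\log^2n)\}=\exp\{o(s_n)\}$.\hfill\qed

\medskip
\noindent\emph{Proof of Theorem \ref{th34}.} Let $\mathfrak F$ consist of $z^2/(a^2\lambda)$ and $|z|^p/(a^p\lambda)$. Pinelis' bound and Markov's inequality give $P^*(x)\leq a^p\EE[|\Pi-\lambda|^p]/x^p$. Apply Theorem \ref{th2} at the point $x/(1+\delta)$ with $\delta=1/p$, and use $(1+1/p)^p\leq e$.\hfill\qed

\end{document}
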